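# Lower Bounds for Large-and-Sparse Structured Lyapunov Inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Newton-PCG algorithm of Zhang and Lavaei can certify the stability of $\dot x=Ax$ by finding a Lyapunov matrix with a prescribed sparsity pattern. Its linear-time estimate needs two parameters to be bounded: the length $\omega$ of the longest Cholesky column, and the best condition number $\kappa$ of a feasible point. We show that no choice of pattern can guarantee this, even when the pattern of $A$ has short Cholesky columns. Let $\|A\|\le1$, and let trajectories decay at rate $\epsilon$ with bounded overshoot. We construct $n$-state systems with constant $\epsilon$ on which every feasible pattern has $\omega\kappa=\Omega(n)$. For small $\epsilon$ and $b\ge\log(1/\epsilon)$, we construct systems of bandwidth $b$ on which every feasible pattern has $\omega=\Omega(b/\epsilon)$, whatever its $\kappa$. Both bounds are optimal. Conversely, if the pattern of $A$ has Cholesky columns of length at most $w$, then some feasible pattern has $\omega=O(w\epsilon^{-1}\log^4n)$. On the first family, therefore, either parameter can be made small, but not both.**

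## I. Introduction

This paper concerns the structured Lyapunov inequality

$$\text{find } P\in\mathbb S^n_V \text{ such that } A^TP+PA\prec0, \tag{1}$$

where $A$ is a large-and-sparse Hurwitz matrix and $\mathbb S^n_V$ is the set of symmetric matrices with sparsity pattern $V$. Zhang and Lavaei [1] use this linear matrix inequality (LMI) as the benchmark for their Newton-PCG algorithm, and solve power system instances with thousands of states in minutes.

Their linear-time estimate rests on two parameters of the LMI. The first is the length $\omega$ of the longest column in its Cholesky factor, which sets the cost of an inner iteration. The second is the best condition number $\kappa$ of a feasible point, which sets the guaranteed progress of a Newton step.

Both parameters depend on $V$, which the user chooses. The choice in [1] is the pattern of $A+A^T$. One might hope that a better choice would keep both parameters bounded for every sufficiently stable system whose own pattern factors sparsely. We determine how far this is possible.

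### A. Contributions

We assume that $\|A\|\le1$ and $\|e^{tA}\|\le Ke^{-\epsilon t}$ with $K$ fixed. Our lower bounds hold for every pattern and every elimination ordering, including those chosen with full knowledge of $A$.

**Sparsity and conditioning are incompatible.** Theorem 3 gives systems with constant $\epsilon$, whose own patterns have Cholesky columns of bounded length, on which every feasible $V$ has $\omega\kappa=\Omega(n)$. These systems have vertices of high degree. With degree at most six and $\epsilon=\Omega(1/\log n)$, the bound is $\Omega(n/\log n)$. Hence, keeping $\kappa$ bounded can make $\omega$ exponential in $1/\epsilon$.

**Banded systems can force dense factors.** For small $\epsilon$ and $b\ge\log(1/\epsilon)$, Theorem 4 gives systems of bandwidth $b$ and order $O(b/\epsilon)$ on which every feasible $V$ has $\omega=\Omega(b/\epsilon)$. This needs no assumption on $\kappa$. These systems do have well-conditioned Lyapunov matrices with $O(n)$ nonzeros, so the obstruction is entirely fill-in.

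**Short columns are attainable if conditioning is ignored.** Suppose that the pattern of $A$ has Cholesky columns of length at most $w$. Theorem 6 shows that some feasible $V$ has $\omega=O(w\epsilon^{-1}\log^4n)$. Thus $\kappa$ cannot be dropped from the first bound, and the second is nearly optimal beyond banded systems.

### B. Related work

**Prescribed patterns.** The existence of diagonal and block-diagonal Lyapunov matrices is a classical subject [2], [3], and chordal patterns were studied in [4]. These works concern particular patterns. Lower bounds on the degree or the number of pieces of a Lyapunov function are known for switched systems [5]. We know of no earlier lower bound on $\omega$ for a single linear system that covers all patterns at a given decay rate.

**Spatial decay.** Solutions of Lyapunov and Riccati equations decay with graph distance under suitable assumptions, and can therefore be truncated [6]–[8]. Proposition 1 is a version of this known argument. Our lower bounds show that truncation is optimal in the regimes above, even though an inequality allows far more solutions than an equation.

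**Rank structure.** Solutions of sparse Lyapunov equations often have off-diagonal blocks of low numerical rank [9], [10]. Such matrices are dense, whereas Theorem 6 produces a sparse one.

**Borrowed techniques.** Our first construction adapts Feynman's clock encoding of a circuit [11]. The second uses expanders with cyclic symmetry, in the manner of [12], [13]. The upper bound combines nested dissection [14], exponential weights of Combes–Thomas type [15], and skeletonization [16].

## II. Problem Description

We call $A$ *$(K,\epsilon)$-stable* if

$$\|A\|\le1,\qquad \|e^{tA}\|\le Ke^{-\epsilon t}\quad\forall t\ge0.$$

This forces $\epsilon\le1\le K$. Implied constants may depend on $K$ and on nothing else. A *Lyapunov matrix* for $A$ is a symmetric $P$ with $Q=-(A^TP+PA)\succ0$. Writing $\|x\|_P^2=x^TPx$, we have

$$\|x\|_P^2=\int_0^\infty\|e^{tA}x\|_Q^2\,dt. \tag{2}$$

A *pattern* is a symmetric set of index pairs that contains the diagonal, and we view it as a graph. Its *width* $\mathrm w(V)$ is the length of the longest column of its symbolic Cholesky factor, under the best ordering. This equals the treewidth plus one, and also the smallest clique number of a chordal supergraph [17]. The degree and bandwidth of $A$ are those of the pattern $V_A$ of $I+|A|+|A^T|$.

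The data matrices of (1) are $A^TE+EA$, where $E=e_ie_j^T+e_je_i^T$ and $(i,j)\in V$. Let $V^+$ be the union of their patterns. We call $V$ *feasible* if (1) has a solution, and define

$$\omega(A,V)=\mathrm w(V^+),\qquad \kappa(A,V)=\inf\{\operatorname{cond}(Q): P\text{ solves (1)}\}.$$

These are the parameters $\omega$ and $\kappa_S$ of [1], the former under an optimal ordering.

Taking $i=j$ shows that $V_A\subseteq V^+$. For $i\neq j$, the $(i,j)$ entry of $A^TE+EA$ is $A_{ii}+A_{jj}$. Hence $V\subseteq V^+$ whenever $A$ has a negative diagonal, as all our examples do.

We use the following separator theorem [18, (2.6)]; see also [19, Observation 14]. Given a pattern of width at most $k$ and a vertex set $\mathcal W$, there is a partition $(U_1,S,U_2)$ of the vertices such that

$$|S|\le k,\qquad |U_i\cap\mathcal W|\le\tfrac23|\mathcal W|,\qquad\text{no edge joins }U_1\text{ to }U_2. \tag{3}$$

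## III. Main Ideas

### A. Truncation as a baseline

Replacing the exponential in (2) by a polynomial yields a Lyapunov matrix that couples only states within graph distance $O(1/\epsilon)$.

**Proposition 1.** *Every $(K,\epsilon)$-stable $A$ has a feasible pattern $V$ with $\kappa(A,V)\le3$ and the following properties. If $A$ has bandwidth $b\ge1$, then $\omega(A,V)=O(b/\epsilon)$. If $V_A$ has width $w$ and degree at most $\Delta$, where $\Delta\ge2$, then $\omega(A,V)\le w\Delta^{O(1/\epsilon)}$.*

*Proof:* See Appendix A. ∎

### B. Lightly damped rings

A lower bound must control every Lyapunov matrix, however ill-conditioned. We obtain this control from a ring that carries waves with little loss. Let $M$ be odd, let $r$ be an integer with $1\le r<M/2$, and let $Z$ be the cyclic shift on $\mathbb R^M$. Define a system of $q$ identical rings by

$$\bar A=\left(\tfrac12(Z-Z^T)-\alpha I\right)\otimes I_q,\qquad\alpha=\frac r{4M^2}.$$

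**Lemma 2.** *There is a $Z$-invariant subspace $\mathcal B\subset\mathbb R^M$ of codimension $2r$ such that every Lyapunov matrix $H$ for $\bar A$ satisfies*

$$\|Z^\tau z\otimes y\|_H\le\sqrt3\,\|z\otimes y\|_H\qquad\forall z\in\mathcal B,\ y\in\mathbb R^q,\ \tau\in\mathbb Z.$$

*Proof:* Let $f_j$ be the Fourier vector with $Zf_j=e^{2\pi\mathrm ij/M}f_j$. It is an eigenvector of $\frac12(Z-Z^T)$ with eigenvalue $\mathrm i\xi_j$, where $\xi_j=\sin(2\pi j/M)$. Since $M$ is odd, the $\xi_j$ are the numbers $\sin(\pi k/M)$ with $|k|\le(M-1)/2$, each taken once.

Let $\mathcal B$ consist of the real vectors with no component on the $r$ largest or the $r$ smallest frequencies. These modes form $r$ conjugate pairs, so the codimension is $2r$. The remaining frequencies are separated by at least

$$\frac\pi M\sin\frac{\pi(r+1/2)}M\ge\frac{2\pi r}{M^2}\equiv\gamma.$$

For $\gamma$-separated frequencies, the Montgomery–Vaughan inequality [20] states that

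$$\left|\int_0^t\Big\|\sum_ja_je^{\mathrm i\xi_js}\Big\|^2ds-t\,\Sigma\right|\le\frac{2\pi}\gamma\Sigma,\qquad\Sigma=\sum_j\|a_j\|^2.$$

(The vector form follows by summing over coordinates.) Write $z=\sum_jz_jf_j$, and take $a_j=z_j\bar Q^{1/2}(f_j\otimes y)$ with $\bar Q=-(\bar A^TH+H\bar A)$. Averaging over $t$ with density $2\alpha e^{-2\alpha t}$ and using (2) gives

$$\left|\,\|z\otimes y\|_H^2-\frac{2M^2}r\Sigma\,\right|\le\frac{M^2}r\Sigma.$$

Shifting $z$ does not change $\Sigma$, and the claim follows. ∎

### C. Changing coordinates

All our examples have the form

$$A=\tfrac1{200}T^{-1}\bar AT,\qquad\operatorname{cond}(T)\le100. \tag{4}$$

Such an $A$ is $(100,\alpha/200)$-stable. Its Lyapunov matrices are exactly the matrices $P=T^THT$ with $H$ as in Lemma 2, and $H=I$ is one choice. Since $e^{\alpha t}e^{t\bar A}$ is orthogonal, (2) also gives

$$\operatorname{cond}(P)\le10^8\operatorname{cond}(Q). \tag{5}$$

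A small separator makes vectors on its two sides $P$-orthogonal. We choose $T$ so that this conflicts with Lemma 2, while $A$ remains sparse.

## IV. Hard Systems

### A. Sparsity against conditioning

The first system amplifies the mean of many signals and leaves their differences unchanged. Take a complete $d$-ary tree of depth $h$, with $q$ nodes and $m=d^h$ leaves. For each internal node $v$, let $g_v\in\mathbb R^q$ be the indicator of its children, scaled to unit norm. For $0\le\ell<h$, define

$$B_\ell=\sum_{\operatorname{depth}(v)=\ell}e_vg_v^T,\qquad R_\ell=(I+B_\ell)(I-B_\ell^T)(I+B_\ell).$$

We have $B_\ell^2=0$. The matrix $R_\ell$ rotates each plane $\operatorname{span}\{e_v,g_v\}$ at depth $\ell$ by a right angle, taking $g_v$ to $e_v$, and fixes the orthogonal complement of these planes.

Let $\mathbf 1$ be the indicator of the leaves, and let $e_0$ be that of the root. Then $R_0\cdots R_{h-1}$ maps $\mathbf 1/\sqrt m$ to $e_0$, so

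$$F\equiv I+\tfrac{10}m\mathbf 1\mathbf 1^T=R_{h-1}^{-1}\cdots R_0^{-1}\,(I+10e_0e_0^T)\,R_0\cdots R_{h-1}. \tag{6}$$

This writes $F$ as a product of $6h$ shears and one diagonal matrix. Let $F_k$ be the product of the leftmost $k$ factors. We use (4) with $M=18h+1$, $r=h$, and

$$T=\operatorname{diag}(\underbrace{I,\dots,I}_{3h},F_1,\dots,F_{6h},\underbrace{F,\dots,F}_{3h},F_{6h},\dots,F_1,I).$$

**Theorem 3.** *For all $d\ge2$ and $h\ge1$, this matrix $A$ has order $n=\Theta(hd^h)$, degree at most $2d+2$, and $\mathrm w(V_A)\le64$. It is $(100,\epsilon)$-stable with $\epsilon=\Omega(1/h)$. For every pattern $V$, every solution $P$ of (1) satisfies*

$$\omega(A,V)\cdot\operatorname{cond}(P)\ge d^h/36.$$

*Consequently, $\omega(A,V)\,\kappa(A,V)=\Omega(d^h)$ for every feasible $V$.*

*Proof:* See Appendix B. ∎

Setting $h=1$ gives $\omega\kappa=\Omega(n)$ at a constant decay rate. The dense pattern attains this order. Setting $d=2$ gives $\omega\kappa=\Omega(n/\log n)$ with degree at most six. In general, a bounded $\kappa$ forces $\omega=d^{\Omega(1/\epsilon)}$ up to a constant factor, so the exponential in Proposition 1 is necessary.

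### B. Sparsity alone

The second system makes its Lyapunov matrices imitate a well-connected graph. Let $G$ be a 3-regular graph on $N$ vertices, let $L\ge3$ be prime, and let $\tau_1,\dots,\tau_N\in\{1,\dots,L-1\}$. We define a 5-regular graph $\Gamma$ on $\{1,\dots,N\}\times\mathbb Z_L$ through $5N/2$ *edge types*. The type $(i,j,\tau)$ joins $(i,a)$ to $(j,a+\tau)$ for every $a\in\mathbb Z_L$. We use one type $(i,j,0)$ for each edge of $G$, and one type $(i,i,\tau_i)$ for each vertex.

Take $q=N$ rings of length $M=6L+7$. On each ring, lay out six segments of $L$ consecutive states, with at least one spare state between any two segments. One segment is the *target*, and the other five are *sources*. We identify the target states with the vertices of $\Gamma$.

Give each type $e=(i,j,\tau)$ two source segments of its own, one on ring $i$ and one on ring $j$. Let $Y_e,Y_e':\mathbb R^L\to\mathbb R^n$ place a vector on these segments, and let $X_i$ place it on the target of ring $i$. With $Z_L$ the cyclic shift on $\mathbb R^L$, set

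$$T=I+B,\qquad B=2\sum_{e=(i,j,\tau)}(X_i+X_jZ_L^\tau)(Y_e+Y_e')^T. \tag{7}$$

The matrix $B$ commutes with the ring dynamics except at $O(N)$ entries. As a result, almost none of the edges of $\Gamma$ leave a trace in the pattern of $A$.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $\epsilon\le1/C$, the construction (4), (7) yields $(100,\epsilon)$-stable matrices of bounded degree of the following two kinds.*

*(a) For any integer $b\ge C$, a matrix of order $O(b/\epsilon)$ and, after reordering, bandwidth at most $b$, for which every feasible $V$ has*

$$\omega(A,V)\ge\mathrm w(V)=\Omega\big(b\,\epsilon^{-1+C/b}\big).$$

*(b) A matrix with $\mathrm w(V_A)=O(1)$, for which every feasible $V$ has*

$$\omega(A,V)\ge\mathrm w(V)=\Omega\big(\epsilon^{-1}\log^{-3}(1/\epsilon)\big).$$

*In both cases, $T^TT$ is a Lyapunov matrix with $O(1)$ nonzeros per row and condition number at most $10^4$.*

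*Proof:* See Appendix C. ∎

## V. Complexity

Each Newton step in [1] factors a matrix with pattern $V^+$. Theorem 4 bounds the cost of this factorization from below.

**Corollary 5.** *Let $\epsilon$ be sufficiently small, let $b\ge\log(1/\epsilon)$, and let $n$ exceed a sufficiently large multiple of $b/\epsilon$. There is a $(100,\epsilon)$-stable matrix of order $n$ and bandwidth at most $b$ for which sparse Cholesky factorization on $V^+$ takes*

$$\Omega(nb^2/\epsilon^2)\text{ time and }\Omega(nb/\epsilon)\text{ memory},$$

*for every feasible $V$ and every ordering. The pattern of Proposition 1 attains both bounds.*

*Proof:* Take the direct sum of $\Omega(n\epsilon/b)$ copies of the matrix in Theorem 4(a), padded with $-I$. Each diagonal block of a Lyapunov matrix is a Lyapunov matrix for the corresponding copy. The filled pattern is chordal and contains $V$, so it has a clique of size $k=\Omega(b/\epsilon)$ inside each copy. The columns of such a clique have lengths at least $1,2,\dots,k$, and therefore cost $\Omega(k^3)$ time and $\Omega(k^2)$ memory. Banded Cholesky factorization gives the matching upper bounds. ∎

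In particular, bandwidth $O(\log n)$ and decay rate $\Omega(\log n/n)$ can force cubic time and quadratic memory.

For patterns that are not banded, Proposition 1 is exponential in $1/\epsilon$, while Theorem 4 is only linear. When $\kappa$ is unrestricted, the linear dependence is the correct one.

**Theorem 6.** *Let $A$ be $(K,\epsilon)$-stable, with $n\ge2$ and $\mathrm w(V_A)\le w$. Then some feasible pattern $V$ has*

$$\omega(A,V)=O(w\,\epsilon^{-1}\log^4n).$$

*Proof:* See Appendix D. ∎

This is an existence result, and the pattern depends on the numerical values in $A$. Together with the two parts of Theorem 4, it shows that the worst case of $\min_V\omega(A,V)$ is $w/\epsilon$ up to powers of $\log n$, once $w$, $1/\epsilon$ and $n\epsilon/w$ exceed absolute constants.

Now consider the systems of Theorem 3 with $h=1$ or $d=2$. One pattern has $\kappa\le3$, and another has $\omega$ polylogarithmic in $n$, but every pattern has $\omega\kappa=\Omega(n/\log n)$. This limits the parameters on which the estimate of [1] depends, with $\kappa$ measured in the given coordinates. It is not a lower bound on the number of CG iterations actually performed.

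## VI. Conclusions

A stable system with a sparsely factorable pattern need not have a Lyapunov inequality that is both sparsely factorable and well-conditioned. The loss also affects the certificate itself. In Theorem 3 with $h=1$, the true overshoot is at most 100, but the overshoot bound $\sqrt{\operatorname{cond}(P)}$ supplied by any solution is $\Omega(\sqrt{n/\omega})$.

Our examples are worst-case constructions with large constants, and they do not conflict with the experiments in [1]. We leave open whether the factor $\epsilon^{C/b}$ in Theorem 4 can be removed at constant bandwidth, and whether a pattern as in Theorem 6 can be found in nearly linear time.

## Appendix

### A. Proof of Proposition 1

We first prove a weighted statement that is also needed for Theorem 6. Set

$$\theta=\epsilon^{-1}\log(4K)>1,\qquad\nu=\lceil20\theta\rceil,\qquad p_t(A)=\sum_{k=0}^\nu\frac{(tA)^k}{k!}.$$

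Then $(2\theta)^{\nu+1}/(\nu+1)!\le(e/10)^{\nu+1}\le e^{-20\theta}$. For $0\le t\le\theta$, it follows that $\|p_t(A)-e^{tA}\|\le e^{-19\theta}$, and hence

$$\|p_t(A)\|\le2K,\qquad\|p_\theta(A)\|\le0.3. \tag{8}$$

**Lemma 7.** *Let $W\succ0$, and suppose that the induced norm satisfies $\|p(A)\|_W\le2\|p(A)\|$ for all polynomials $p$ of degree at most $\nu$. Then $P_W=\int_0^\theta p_t(A)^TWp_t(A)\,dt$ satisfies*

$$\tfrac12W\preceq-(A^TP_W+P_WA)\preceq\tfrac32W.$$

*Proof:* We have $\frac d{dt}p_t(A)=p_t(A)A-t^\nu A^{\nu+1}/\nu!$. Integrating the derivative of $\|p_t(A)x\|_W^2$ gives

$$-2x^TP_WAx=\|x\|_W^2-\|p_\theta(A)x\|_W^2-2\int_0^\theta\frac{t^\nu}{\nu!}\langle p_t(A)x,A^{\nu+1}x\rangle_W\,dt.$$

The second term has magnitude at most $0.36\|x\|_W^2$. Since $\|A\|_W\le2$, the third has magnitude at most $2e^{2\theta}e^{-20\theta}\|x\|_W^2$. ∎

*Proof of Proposition 1:* Take $W=I$, and let $V$ join all states within distance $2\nu$ in $V_A$. Then $P_I\in\mathbb S^n_V$, and $\kappa\le3$ by Lemma 7. The pattern $V^+$ joins only states within distance $2\nu+1$, so in the banded case $\omega\le(2\nu+1)b+1$.

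For the second bound, take a tree decomposition of $V_A$ with bags of size at most $w$. Replacing each bag by its neighborhood of radius $\nu+1$ gives a tree decomposition of $V^+$, with bags of size at most $2w\Delta^{\nu+1}$. ∎

### B. Proof of Theorem 3

*Stability.* Each shear has singular values in $[1/2,2]$. The first two shears of any $R_\ell^{\pm1}$ multiply to an orthogonal matrix times one shear. Hence every $F_k$ is a product of orthogonal matrices, at most one shear, and at most one copy of $I+10e_0e_0^T$. The singular values of $T$ therefore lie in $[1/2,22]$, and (4) applies with $\alpha\ge1/(1444h)$.

*Sparsity.* Let $T_t$ be the diagonal blocks of $T$. The diagonal blocks of $A$ equal $-\alpha I/200$. Its other nonzero blocks are multiples of $T_t^{-1}T_{t\pm1}$, each of which is the identity, a factor in (6), or the inverse of a factor. So the degree is at most $2d+2$, and the states belonging to each tree node form a ring in $V_A$.

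Edges between rings join a node to its parent or children. Each $B_\ell$ occurs in four runs of three consecutive steps, so at most 32 states of a ring have a neighbor on another ring. Eliminate all other states first. Each has two neighbors, and the fill stays along its ring. Then eliminate the rings from the leaves upward. Each column now involves one ring and its parent, so $\mathrm w(V_A)\le64$.

*Two norms.* Let $P=T^THT$ solve (1), and write $\omega=\omega(A,V)$. We may assume that $\omega\le m/12$, since the claim is otherwise trivial. As $3h>2r$, there is a unit vector $z\in\mathcal B$ supported on the first $3h$ positions, where $T_t=I$. Let $z'$ be its shift onto the $3h$ positions where $T_t=F$. For $y\in\mathbb R^q$, define

$$a(y)=\|z\otimes y\|_P=\|z\otimes y\|_H,\qquad a'(y)=\|z'\otimes y\|_P=\|z'\otimes Fy\|_H.$$

Applying Lemma 2 in both directions gives

$$a(Fy)/\sqrt3\le a'(y)\le\sqrt3\,a(Fy). \tag{9}$$

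In particular, $F\mathbf 1=11\cdot\mathbf 1$ implies $a'(\mathbf 1)\ge6a(\mathbf 1)$.

*Separation.* Apply (3) to $V^+$, with $\mathcal W$ containing one state from each leaf ring. A ring that avoids $S$ lies entirely in $U_1$ or in $U_2$, because $V_A\subseteq V^+$. Let $y_i$ be the indicator of the leaves whose rings lie in $U_i$, and let $m_i$ be their number. Then $m_1+m_2\ge m-\omega$ and $m_i\le2m/3$, so $m_i\ge m/4$. Set

$$y=y_1+y_2,\qquad s=\frac{m_2}my_1-\frac{m_1}my_2.$$

Since $V\subseteq V^+$, the vectors $y_1$ and $y_2$ are orthogonal for both $a$ and $a'$. Also, $\mathbf 1^Ts=0$ gives $Fs=s$. Using (9),

$$a'(y)\le4a'(s)\le4\sqrt3\,a(s)\le\tfrac{8\sqrt3}3a(y)\le5a(y).$$

The vector $\mathbf 1-y$ is the indicator of at most $\omega$ leaves, so both of its norms are at most $\zeta=\sqrt{\omega\lambda_{\max}(P)}$. Therefore

$$6a(\mathbf 1)\le a'(\mathbf 1)\le5a(y)+\zeta\le5a(\mathbf 1)+6\zeta.$$

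This yields $m\lambda_{\min}(P)\le a(\mathbf 1)^2\le36\,\omega\lambda_{\max}(P)$. The bound on $\kappa$ follows from (5). ∎

### C. Proof of Theorem 4

The *gap* of a graph is the second smallest eigenvalue of its Laplacian. We first choose the shifts $\tau_i$.

**Lemma 8.** *If $G$ has gap $\sigma>0$, then for some choice of $\tau_1,\dots,\tau_N$ the graph $\Gamma$ has gap at least $\min\{L^{-4/N}/36,\ \sigma/5\}$.*

*Proof:* Draw the $\tau_i$ independently and uniformly, and set $\eta=L^{-2/N}/12$. Fix $k\not\equiv0\pmod L$. Since $L$ is prime, $k\tau_i/L$ lies within $\eta$ of an integer with probability at most $2\eta L/(L-1)\le3\eta$. The probability that this happens for at least $N/2$ indices is at most $2^N(3\eta)^{N/2}=1/L$. By a union bound, we can fix the shifts so that every $k\not\equiv0$ has a set $\mathcal I$ of at least $N/2$ indices with $|1-e^{2\pi\mathrm ik\tau_i/L}|\ge4\eta$.

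The Fourier transform on $\mathbb Z_L$ splits the Laplacian of $\Gamma$ into the blocks

$$\mathcal L_k=\mathcal L_G+\operatorname{diag}\big(|1-e^{2\pi\mathrm ik\tau_i/L}|^2\big),$$

where $\mathcal L_G$ is the Laplacian of $G$. The block $\mathcal L_0$ has gap $\sigma$. For $k\not\equiv0$, split $u\in\mathbb C^N$ into its mean $\bar u$ and a zero-mean part $u'$. Then $N|\bar u|^2\le4\sum_{\mathcal I}|u_i|^2+4\|u'\|^2$, and so

$$\|u\|^2\le4\sum_{\mathcal I}|u_i|^2+5\|u'\|^2,\qquad u^*\mathcal L_ku\ge16\eta^2\sum_{\mathcal I}|u_i|^2+\sigma\|u'\|^2.$$

Comparing the two proves the claim. ∎

*Proof of Theorem 4:* Let $\lambda\le1$ be a lower bound on the gap of $\Gamma$. Assume that $\lambda L\ge1280$, and take $r=\lfloor\lambda L/1280\rfloor$.

*Stability.* The matrix $B$ maps sources to targets, so $B^2=0$ and $T^{-1}=I-B$. Its column sums are at most 4 and its row sums are at most 20, so $\|B\|<9$. Hence (4) applies, and the decay rate is $\Omega(\lambda/L)$. The claim about $T^TT$ also follows.

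*Sparsity.* The spare states give $B\bar AB=0$, so

$$200A=\bar A+(\bar AB-B\bar A).$$

The matrix $B$ is a sum of multiples of maps that translate one interval of a ring onto another, and each ring is involved in $O(1)$ of them. The commutator of such a map with $\bar A$ has at most four nonzero entries, located at the ends of the intervals. None is on the diagonal, again because of the spare states. Thus $V_A$ has only ring edges and $O(1)$ extra edges per ring. An extra edge joins rings that are equal or adjacent in $G$.

Mark the endpoints of the extra edges, and at least one state on each ring. Sort all states by their distance along the ring to the nearest mark. Each distance occurs $O(N)$ times, and edges join equal or consecutive distances. So the bandwidth is $O(N)$. Alternatively, eliminating the unmarked states first leaves $O(1)$ states per ring, which shows that $\mathrm w(V_A)=O(\mathrm w(G))$.

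*Few edges of $\Gamma$ can be cut.* Let $P=T^THT$ solve (1). Apply (3) to $V$, with $\mathcal W$ the set of target states. The edge of type $e=(i,j,\tau)$ at position $a$ has four associated states: its two endpoints, and position $a$ in each of the two source segments of $e$. Call the edge *cut* if all four states avoid $S$ and its endpoints lie on opposite sides. We claim that each type has at most $32r$ cut edges.

Sort the cut edges of type $e$ into 16 classes, according to the side of the first endpoint, the sides of the two source states, and whether $a+\tau$ wraps around modulo $L$. Suppose that one class has more than $2r$ positions. Then some nonzero $z\in\mathbb R^L$ supported on those positions belongs to $\mathcal B$ after padding with zeros. Define

$$x=X_iz,\qquad x'=X_jZ_L^\tau z,\qquad y=Y_ez,\qquad y'=Y_e'z.$$

All four vectors are ring shifts of the padded $z$. For $x'$, this holds because either all of the positions wrap around or none do. The vectors $x,y$ lie on ring $i$, and $x',y'$ lie on ring $j$. Lemma 2 gives

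$$\min\{\|y\|_H,\|y'\|_H\}\le\sqrt3\,\min\{\|x\|_H,\|x'\|_H\}. \tag{10}$$

Each of the four vectors is supported on a single side, and $x,x'$ are on opposite sides. Since $Tx=x$ and $Tx'=x'$, we have $\langle x,x'\rangle_H=\langle x,x'\rangle_P=0$. Let $x''$ be whichever of $x,x'$ lies opposite $y$. From $Ty=y+2x+2x'$, we obtain

$$0=\langle y,x''\rangle_P=\langle y,x''\rangle_H+2\|x''\|_H^2.$$

By Cauchy–Schwarz, $\|y\|_H\ge2\min\{\|x\|_H,\|x'\|_H\}$. The same holds for $y'$, which contradicts (10) and proves the claim.

*The separator is large.* Each state is associated with at most five edges. Hence at most $5|S|+80rN$ edges of $\Gamma$ leave $U_1\cap\mathcal W$. If $|S|\le NL/12$, then this set holds between $1/4$ and $2/3$ of the vertices of $\Gamma$. By the gap, at least $\frac3{16}\lambda NL$ edges leave it. Since $80rN\le\frac1{16}\lambda NL$, we conclude that

$$\mathrm w(V)\ge|S|\ge\lambda NL/40. \tag{11}$$

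This is also true if $|S|>NL/12$.

*Part (a).* For every even $N\ge4$, there is a 3-regular graph whose gap is at least a positive absolute constant [21]. Choose such a graph with $N=\Theta(b)$ and $N\ge8$, so that the bandwidth is at most $b$. By Lemma 8, we may take $\lambda=c_1L^{-4/N}$. The decay rate is then at least $c_2L^{-1-4/N}$, where $c_1,c_2\in(0,1]$ are absolute constants.

By Bertrand's postulate, choose a prime $L$ between $\frac12(c_2/\epsilon)^{N/(N+4)}$ and $(c_2/\epsilon)^{N/(N+4)}$. For small $\epsilon$, we have $\lambda L\ge c_1\sqrt L\ge1280$. The rate is at least $\epsilon$, and $n=NM=O(b/\epsilon)$. Finally, (11) gives

$$\mathrm w(V)=\Omega\big(N\epsilon^{-(N-4)/(N+4)}\big)=\Omega\big(b\,\epsilon^{-1+8/N}\big).$$

*Part (b).* Let $G$ be the circular ladder on $N=2\lceil\log(1/\epsilon)\rceil$ vertices. It has bounded width and gap $\Omega(N^{-2})$. For $L\le1/\epsilon$, we have $L^{-4/N}\ge e^{-2}$, so we may take $\lambda=\Theta(N^{-2})$. Choose a prime $L=\Theta(\lambda/\epsilon)$ small enough that $L\le 1/\epsilon$ and the rate is at least $\epsilon$. Then $\lambda L\ge1280$ for small $\epsilon$, and (11) gives $\mathrm w(V)=\Omega(\epsilon^{-1}N^{-3})$. ∎

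### D. Proof of Theorem 6

We use $\theta$, $\nu$ and $p_t$ from Appendix A. We may assume that $\epsilon\ge1/n$, since the dense pattern suffices otherwise. The plan is to put a large weight on the directions inside a region that are hard to reach from its boundary. A few coordinates can then represent the whole region at the coarser levels.

*Nested dissection.* Starting from the set of all states, split each region $U$ by (3), applied to $V_A$ restricted to $U$ and with $\mathcal W=U$. This gives a binary tree of regions, which are all empty from some level $D=O(\log n)$ onward. Let $S_\ell$ be the union of the separators at levels less than $\ell$. The level-$\ell$ regions partition the complement of $S_\ell$. Each has at most $w\ell$ outside neighbors, all in the separators of its ancestors.

*A chain of subspaces.* For $\ell,j\ge0$, define

$$\mathcal K_{\ell,j}=\mathbb R^{S_\ell}\oplus\bigoplus_{U\text{ at level }\ell}\operatorname{span}\{A_{UU}^kA_{U,i}:i\in S_\ell,\ 0\le k<j\}.$$

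The space $\mathcal K_{\ell,j+1}$ is spanned by $\mathbb R^{S_\ell}$ and the restrictions of $A\mathcal K_{\ell,j}$ to the level-$\ell$ regions. In particular, $A\mathcal K_{\ell,j}\subseteq\mathcal K_{\ell,j+1}$. Each $\mathcal K_{\ell+1,j}$ is closed under restriction to level-$\ell$ regions, so induction on $j$ gives $\mathcal K_{\ell,j}\subseteq\mathcal K_{\ell+1,j}$.

Fix an integer $s\ge\nu$, to be chosen below. Set $\mathcal K_j=\mathcal K_{\lfloor j/s\rfloor,j}$ for $j\ge0$, and $\mathcal K_j=\{0\}$ for $j<0$. These spaces increase and satisfy $A\mathcal K_j\subseteq\mathcal K_{j+1}$. They equal $\{0\}$ for $j<s$, and $\mathbb R^n$ for $j\ge Ds$.

*A weighted Lyapunov matrix.* Let $\Pi_j$ be the orthogonal projector onto $\mathcal K_j^\perp$, and define

$$W=\sum_{j\in\mathbb Z}\mu^j\Pi_j\succ0,\qquad\mu=4^{1/\nu}.$$

A polynomial $p$ of degree at most $\nu$ has $p(A)\mathcal K_j\subseteq\mathcal K_{j+\nu}$, so

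$$\|\Pi_{j+\nu}\,p(A)x\|\le\|p(A)\|\,\|\Pi_jx\|.$$

Squaring and summing gives $\|p(A)\|_W\le2\|p(A)\|$, and Lemma 7 applies. By (8), we also have $\|x\|_{P_W}\le\beta\|x\|_W$ with $\beta=4K\sqrt\theta$.

Split $P_W=\sum_{\ell=0}^{D-1}P_\ell$, where $P_\ell$ collects the terms $\mu^j\int_0^\theta p_t(A)^T\Pi_jp_t(A)\,dt$ with $\lfloor j/s\rfloor=\ell$. The terms with negative $j$ go into $P_0$. Since $\mu-1\ge1/\nu$,

$$\|P_\ell\|\le\tfrac14\beta^2\nu\,\mu^{(\ell+1)s}. \tag{12}$$

We claim that $P_\ell$ vanishes on $\mathbb R^{S_\ell}$ and is block diagonal over the level-$\ell$ regions. This is trivial for $\ell=0$. For $\ell\ge1$, each relevant $j$ is at least $\nu$, so $\mathcal K_j\supseteq\mathcal K_{\ell,\nu}$. Hence $\Pi_jp_t(A)$ annihilates $\mathbb R^{S_\ell}$. If $x$ is supported on a level-$\ell$ region $U$, then $A^kx-A_{UU}^kx\in\mathcal K_{\ell,k}$ by induction on $k$. Thus $\Pi_jp_t(A)x=\Pi_jp_t(A_{UU})x$ is again supported on $U$, as claimed.

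*Choosing representative coordinates.* Let $U$ be a region at level $\ell$. It consists of at most three separators and four regions at level $\ell+2$. So the part of $\mathcal K_{(\ell+2)s}$ supported on $U$ has dimension at most

$$3w+4w(\ell+2)^2s=O(wD^2s).$$

Let $Y$ be a basis matrix for this part, and choose rows $C_U\subseteq U$ that maximize $|\det Y_{C_U}|$. The map $x\mapsto YY_{C_U}^{-1}x_{C_U}$ is a projection onto this part. Its entries have magnitude at most one, by Cramer's rule. The set $C_U$ contains the separator of $U$, because the subspace contains the corresponding coordinate vectors.

Let $\Phi_\ell$ be the direct sum of these projections and the identity on $S_\ell$. It fixes $\mathcal K_{(\ell+2)s}$ and has norm at most $n$. Therefore

$$\|x-\Phi_\ell x\|\le2n\|\Pi_{(\ell+2)s}x\|\le2n\,\mu^{-(\ell+2)s/2}\|x\|_W. \tag{13}$$

Define

$$P=\sum_\ell\Phi_\ell^TP_\ell\Phi_\ell,\qquad V=\bigcup_UC_U\times C_U.$$

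Then $P\in\mathbb S^n_V$, by the block structure of the $P_\ell$.

*Feasibility.* By (12) and (13),

$$\sum_\ell\|x-\Phi_\ell x\|_{P_\ell}^2\le\delta^2\|x\|_W^2,\qquad\delta^2=Dn^2\beta^2\nu\,4^{-s/\nu}.$$

Choose $s=O(\nu\log n)$ so that $\delta\le1/(25\beta)$. Expanding $P$ and applying Cauchy–Schwarz gives

$$|x^T(P-P_W)y|\le(2\beta\delta+\delta^2)\|x\|_W\|y\|_W\le\tfrac3{25}\|x\|_W\|y\|_W.$$

Take $y=Ax$, and use $\|A\|_W\le2$ and Lemma 7. We obtain

$$-(A^TP+PA)\succeq\left(\tfrac12-\tfrac{12}{25}\right)W\succ0.$$

*Width.* Assign each state to the largest region $U$ for which it lies in $C_U$. Consider an edge $(i,j)$ of $V^+$. After possibly exchanging $i$ and $j$, there are a region $U$ and a state $k$ with $i,k\in C_U$ and $A_{kj}\ne0$. The state $i$ is assigned to $U$ or to an ancestor of $U$. The state $j$ lies in $U$ or in the separator of an ancestor. In either case, $i$ and $j$ are assigned to regions on a common root-to-leaf path.

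Eliminate the states assigned to descendants before those assigned to ancestors. Every column then contains only states assigned along one path to the root, and the fill preserves this property. Hence

$$\omega(A,V)\le D\max_U|C_U|=O(wD^3s)=O(w\,\epsilon^{-1}\log^4n).\qquad∎$$
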